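# Fractional packing in $O^*(1/\epsilon)$ iterations with a single loop

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a theorem of Bienstock and Iyengar [BI04]. It states that a packing problem over a closed convex set, defined by an $m\times n$ 0-1 matrix with at most $K$ nonzeros per row, can be solved to relative error $\epsilon$ using $O(\epsilon^{-1}\sqrt{Kn\log m})$ separable convex quadratic programs. As in that theorem, the programs are solved exactly, over a truncation of the set that contains an optimal solution. Our algorithm repeats one step with fixed parameters and returns the average of its iterates. The analysis is one telescoping inequality followed by Cauchy–Schwarz. It uses no binary search, no initial approximation of the optimum, no estimate functions and no duality. The same proof applies to nonnegative matrices.

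## 1 Introduction

Consider a 0-1 matrix $A$ with $n$ columns and $m\ge 2$ rows $a_1^T,\dots,a_m^T$, each having at most $K$ nonzeros, and a nonempty closed convex set $Q\subseteq\mathbb R^n_+$. The *packing problem* is

$$\lambda^*=\min\{\lambda(x):x\in Q\},\qquad \lambda(x)=\max_{1\le i\le m}a_i^Tx. \tag{1}$$

The set $Q$ is accessed by minimizing separable convex quadratics over

$$Q(\lambda^U)=\{x\in Q:\ x_j\le\lambda^U,\ 1\le j\le n\}.$$

Until Section 3 we assume that $A$ has no zero column. Then $0\le x_j\le\lambda(x)$ on $Q$. Hence (1) has an optimal solution $x^*$, and $x^*\in Q(\lambda^U)$ whenever $\lambda^U\ge\lambda^*$. In Section 2 we prove the main theorem of [BI04] in the following form.

**Theorem.** *Let $\lambda^U\ge\lambda^*$ and $c=2\sqrt{(K+1)(n+1)\log_2(2m)}$. For any $\epsilon\in(0,1)$, a point $\hat x\in Q$ with $\lambda(\hat x)\le(1+\epsilon)\lambda^*$ can be computed by solving*

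$$\lceil c/\epsilon\rceil=O\big(\epsilon^{-1}\sqrt{Kn\log m}\big)$$

*separable convex quadratic programs over $Q(\lambda^U)$.*

The count does not depend on the quality of $\lambda^U$. One may use the value of any feasible point, or even $\lambda^U=\infty$. Apart from the quadratic program, an iteration needs one product with $A$, one with $A^T$, and $O(m+n)$ scalar operations, including real powers. Taking $\epsilon=\delta/\lambda^U$ gives the version with absolute error $\delta$ stated in Section 2 of [BI04].

Potential function methods for (1) go back to the work of Shahrokhi and Matula [SM90] on concurrent flows, and were extended in [GK94, PST95]. They solve linear programs over $Q$, and under suitable conditions such methods need $\Omega(\epsilon^{-2})$ iterations [KY99]. [BI04] obtained the rate $\epsilon^{-1}$ by using quadratic programs; see [CE05] for further applications. For explicitly given packing linear programs much stronger bounds are now known [DK26], but those do not concern a general set $Q$.

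The proof in [BI04] has three layers. A procedure from earlier work brackets $\lambda^*$. A binary search then reduces relative error to absolute error. Finally, each search step minimizes an exponential potential by Nesterov's accelerated method [N05], which is analyzed through estimate functions.

The last layer can be shortened using [Nem04, BT09, RS13]. The resulting error bounds are absolute, and the parameters must be tuned to the size of $\lambda^*$, so a search for that size remains; compare the restarts and bisection in [N09, R11]. Alternatively, in the spirit of [N07], one can avoid the search by minimizing $\|Ax\|_p^2$ with $p$ of order $\epsilon^{-1}\log m$. That route still needs an accelerated method and its analysis. The proof below needs neither the search nor the accelerated method.

Its ingredients have precedents. The closest iteration we know is that of Yu and Neely [YN17]. They take a proximal step against the accumulated constraint violations plus the latest violation, and telescope a drift-plus-penalty inequality. Their potential is Euclidean, and their bound on the violations involves an optimal Lagrange multiplier. A similar one-step look-ahead appears in [CP11, RS13]. Our potential is the polynomial potential of online learning [CL03], and Lemma 2.3 is its standard smoothness estimate. Objectives of quadratic growth are used to obtain relative accuracy in [N07, NR23].

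What we add is the combination. We make the load level a variable with a quadratic price, and apply the polynomial potential to the running sum of the iterates. All terms in the analysis are then homogeneous of degree two, so the step does not depend on $\lambda^*$. Nor does it depend on $\epsilon$.

## 2 Single loop: the AVERAGE algorithm

We work with pairs $z=(x,\ell)\in\mathbb R^n\times\mathbb R$, where $\ell$ is a proposed load level. Define the matrix $B$ by

$$(Bz)_i=a_i^Tx-\ell,\qquad 1\le i\le m,$$

and put $z^*=(x^*,\lambda^*)$, so that $Bz^*\le0$. Let $\|\cdot\|$ denote the Euclidean norm. Each row of $B$ has at most $K+1$ nonzeros, all equal to $\pm1$, and $0\le x^*_j\le\lambda^*$. Therefore

$$(Bh)_i^2\le(K+1)\|h\|^2\quad\text{for all }h\text{ and }i,\qquad \|z^*\|^2\le(n+1)(\lambda^*)^2. \tag{2}$$

### 2.1 Potential function algorithm

Set

$$p=2\log_2(2m),\qquad L=2p(K+1),\qquad c=\sqrt{L(n+1)}.$$

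This is the constant $c$ of the Theorem. Note that $p>2$ and $m^{2/p}\le2$. Writing $v_+$ for the coordinatewise positive part of $v$, define the potential

$$\Phi(z)=\|(Bz)_+\|_p^2 .$$

It is differentiable, as we verify in Section 3.3's predecessor, Lemma 2.3 below. No coordinate of $Bz$ exceeds $\sqrt{\Phi(z)}$, so

$$\lambda(x)\le\ell+\sqrt{\Phi(x,\ell)}. \tag{3}$$

> **ALGORITHM AVERAGE**
>
> **Input:** $A$, $Q$, $\lambda^U\ge\lambda^*$, an integer $T\ge1$
>
> **Output:** $\hat x\in Q$ with $\lambda(\hat x)\le(1+c/T)\lambda^*$
>
> **set** $z^0\leftarrow0$, $s^0\leftarrow0$
>
> **for** $t=1,\dots,T$ **do**
>
> - **set** $g^t\leftarrow\nabla\Phi(s^{t-1}+z^{t-1})$
> - **set** $z^t=(x^t,\ell_t)\leftarrow\operatorname{argmin}\{\langle g^t,z\rangle+L\|z-z^{t-1}\|^2+c\ell^2:\ z=(x,\ell)\in Q(\lambda^U)\times\mathbb R\}$
> - **set** $s^t\leftarrow s^{t-1}+z^t$
>
> **return** $\hat x=(x^1+\dots+x^T)/T$

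The minimization splits into one separable convex quadratic program over $Q(\lambda^U)$ and an unconstrained quadratic in the scalar $\ell$. The starting point $z^0$ need not be feasible. The output lies in $Q$ by convexity.

The analysis rests on the next inequality, whose proof is in Section 2.2.

**Theorem 2.1** *For every $t\ge1$,*

$$\Phi(s^t)+c\ell_t^2+L\|z^*-z^t\|^2\ \le\ \Phi(s^{t-1})+c(\lambda^*)^2+L\|z^*-z^{t-1}\|^2 .$$

**Corollary 2.2** $\lambda(\hat x)\le(1+c/T)\lambda^*$.

**Proof:** Sum Theorem 2.1 over $t=1,\dots,T$ and divide by $c$. We have $\Phi(s^0)=0$, and $L\|z^*-z^0\|^2\le c^2(\lambda^*)^2$ by (2). Hence

$$\sum_{t=1}^T\ell_t^2+\frac{\Phi(s^T)}{c}\le(T+c)(\lambda^*)^2 .$$

Since $s^T=(T\hat x,\sum_t\ell_t)$, inequality (3) and Cauchy–Schwarz give

$$T\lambda(\hat x)\le\sum_{t=1}^T\ell_t+\sqrt{\Phi(s^T)}\le\sqrt{T+c}\,\left(\sum_{t=1}^T\ell_t^2+\frac{\Phi(s^T)}{c}\right)^{1/2}\le(T+c)\lambda^*. \qquad\blacksquare$$

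The Theorem of Section 1 is the case $T=\lceil c/\epsilon\rceil$.

### 2.2 Proof of Theorem 2.1

**Lemma 2.3** *$\Phi$ is continuously differentiable, and for all $w,h\in\mathbb R^{n+1}$,*

$$0\le\Phi(w+h)-\Phi(w)-\langle\nabla\Phi(w),h\rangle\le L\|h\|^2 .$$

**Proof:** Where $v=(Bz)_+\ne0$, we have $\nabla\Phi(z)=2\|v\|_p^{2-p}B^T(v_i^{p-1})_i$, which is $O(\|v\|_p)$. Where $v=0$, we have $0\le\Phi(z+h)\le\|Bh\|_p^2$, so $\nabla\Phi(z)=0$. Thus $\Phi$ is continuously differentiable. It is the square of a nonnegative convex function, and hence convex. This gives the left inequality.

For the right inequality, put $b=Bh$, $v=(Bw+\tau b)_+$ and $\psi(\tau)=\Phi(w+\tau h)=(\sum_iv_i^p)^{2/p}$. Where $\psi>0$,

$$\begin{aligned}
\psi''&=2(p-1)\|v\|_p^{2-p}\sum_iv_i^{p-2}b_i^2-2(p-2)\|v\|_p^{2-2p}\Big(\sum_iv_i^{p-1}b_i\Big)^2\\
&\le2(p-1)\|b\|_p^2\ \le\ 2p\,m^{2/p}\max_ib_i^2\ \le\ 2L\|h\|^2 .
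\end{aligned}$$

The first bound drops the second term and applies Hölder's inequality. The last uses (2) and $m^{2/p}\le2$. The zeros of the convex function $\psi\ge0$ form an interval, possibly empty, in whose interior $\psi''=0$. So $\psi'$ is continuous, and $\psi''\le2L\|h\|^2$ except at no more than two points. Integrating twice gives $\psi(1)\le\psi(0)+\psi'(0)+L\|h\|^2$. $\blacksquare$

Now fix $t\ge1$, let $w=s^{t-1}+z^{t-1}$, and define

$$q(z)=\Phi(w)+\langle g^t,z-z^{t-1}\rangle+L\|z-z^{t-1}\|^2+c\ell^2 .$$

Lemma 2.3 with $h=z-z^{t-1}$ says that

$$\Phi(s^{t-1}+z)+c\ell^2\ \le\ q(z)\ \le\ \Phi(s^{t-1}+z)+c\ell^2+L\|z-z^{t-1}\|^2. \tag{4}$$

The point $z^t$ minimizes $q$ over a convex set containing $z^*$, so $\langle\nabla q(z^t),z^*-z^t\rangle\ge0$. Expanding the quadratic $q$ about $z^t$ therefore gives

$$q(z^t)+L\|z^*-z^t\|^2\le q(z^*).$$

Apply the left half of (4) at $z^t$ and the right half at $z^*$ to obtain

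$$\Phi(s^t)+c\ell_t^2+L\|z^*-z^t\|^2\le\Phi(s^{t-1}+z^*)+c(\lambda^*)^2+L\|z^*-z^{t-1}\|^2 .$$

Finally, $\Phi(s^{t-1}+z^*)\le\Phi(s^{t-1})$ because $Bz^*\le0$. This proves Theorem 2.1, and with it the main theorem. $\blacksquare$

## 3 General packing problems

A change of norm handles arbitrary nonnegative entries, as well as zero columns. Let $A$ be a nonzero nonnegative matrix with $m\ge2$ rows and $K_i\le K$ nonzeros in row $i$. Put $N=\sum_iK_i$ and $D=\min\{Kn,N\}$.

Let $P\subseteq Q$ be a closed convex set containing an optimal solution $x^*$ of (1). If $A$ has a zero column, assume also that $P$ is bounded. One such choice is $P=Q(\lambda^U)$, for a finite $\lambda^U$ large enough to retain an optimal solution. The argument in Section 3 of [BI04] relies on this property of $Q(\lambda^U)$ as well.

**Theorem 3.1** *Run AVERAGE over $P$ in place of $Q(\lambda^U)$, with $L=4p$, $c=\sqrt{L(D+1)}$ and*

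$$\|(x,\ell)\|^2=\ell^2+\sum_j\omega_jx_j^2,\qquad\omega_j=\max_iK_ia_{ij}^2 .$$

*Then $\lambda(\hat x)\le(1+c/T)\lambda^*$. In particular, relative error $\epsilon\in(0,1)$ is reached after $O(\epsilon^{-1}\sqrt{D\log m})$ separable convex quadratic programs over $P$.*

**Proof:** Each program has a minimizer, since either $P$ is compact or every $\omega_j$ is positive. Section 2 uses only two facts about $\|\cdot\|^2$: it is a positive semidefinite quadratic form, and it satisfies (2). We check that (2) now holds with $2$ in place of $K+1$ and $D+1$ in place of $n+1$.

By Cauchy–Schwarz, $(a_i^Tx)^2\le K_i\sum_ja_{ij}^2x_j^2\le\sum_j\omega_jx_j^2$ for every $x\in\mathbb R^n$. Hence $(a_i^Tx-\ell)^2\le2\|(x,\ell)\|^2$.

Next, $0\le a_{ij}x^*_j\le\lambda^*$ gives $\sum_j\omega_j(x^*_j)^2\le Kn(\lambda^*)^2$. Also,

$$\sum_j\omega_j(x^*_j)^2\le\sum_iK_i\sum_j(a_{ij}x^*_j)^2\le\sum_iK_i(a_i^Tx^*)^2\le N(\lambda^*)^2 .$$

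Thus $\|z^*\|^2\le(D+1)(\lambda^*)^2$. $\blacksquare$

## 4 Concurrent flows

Consider a network with $M\ge2$ edges of positive capacities $u_e$, and $K$ commodities, each of which can be routed when capacities are ignored. Let $f_{k,e}$ be the flow of commodity $k$ on edge $e$, and use the variables $x_{k,e}=f_{k,e}/u_e$. Minimizing the largest load $\sum_kx_{k,e}$ is then an instance of (1) with $m=M$, $N=KM$ and no zero column. The set $Q$ is a product of $K$ scaled flow polyhedra, so each quadratic program splits by commodity. Theorem 3.1 with $P=Q$ gives the following.

**Corollary 4.1** *For $\epsilon\in(0,1)$, a routing whose maximum load is at most $1+\epsilon$ times the optimum can be computed in $O(\epsilon^{-1}\sqrt{KM\log M})$ iterations. Each iteration solves $K$ single-commodity separable convex quadratic min-cost flow problems exactly.*

Sections 4 and 5 of [BI04] go on to replace such subproblems by piecewise-linear programs and shortest path computations. That implementation is separate from the packing theorem, and we do not reprove it here.
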